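\documentclass[reprint,prl,aps,floatfix]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}
\title{Linear optics versus quantum computing for superresolution with unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum computers have been proposed for detecting a weak incoherent signal on an imprecisely known background. We prove that they can outperform every receiver built from passive linear optics, lasers, photon counters, feed-forward, and unlimited delay lines, even though the light is classical. First, we consider a finite-energy background that is redrawn independently in each frame and depends analytically on parameters with a known density. In the limit of a weak Gaussian signal, we find the optimal error curves of linear optics and of arbitrary measurements exactly. At leading order, linear optics detects only the signal outside the affine span of the background, whereas a quantum measurement can also exploit its nonlinear polynomial constraints. Second, we consider a static thermal source in an unknown combination of $d$ modes, with $\bar n$ photons per temporal mode up to a factor of two. A quantum computer detects a companion of small relative brightness of order $\theta_0\le1/\bar n$ with $\Theta(1/\theta_0)$ photons. Linear optics pays an extra factor of $\min\{1/(\bar n\theta_0),\,1+\sqrt{d/(1+\bar n)}\}$, which is tight to within $\mathcal O(\sqrt{\log(1/\theta_0)})$. We apply these results to exoplanet detection and noise spectroscopy.
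\end{abstract}
\maketitle
\allowdisplaybreaks

\textit{Introduction.}---Faint incoherent light must often be detected next to something much brighter. Spatial-mode demultiplexing (SPADE) does this in imaging by steering the bright source away from a photon counter~\cite{tsang2016}, and the same principle applies to noise spectroscopy~\cite{tsang2023}. Because the counter sees no background, the cost of detecting a signal of strength $\theta$ falls from $1/\theta^2$, the Rayleigh curse, to $1/\theta$. SPADE was discovered through quantum limits, but its hardware is classical. Linear interferometry attains the quantum limit for locating weak incoherent sources with known optics~\cite{lupo2020}, and mode sorting has been conjectured to be optimal more widely~\cite{krovi2016}.

We study the following model. Light arrives in a coherent state whose random vector of mode amplitudes is:
\begin{align}\label{eq:field}
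 X+\sqrt\theta\,\Sigma^{1/2}\xi .
\end{align}
Here, $X$ is the background, $\xi$ is an independent standard complex Gaussian vector, and $\theta\Sigma$ is the covariance of the signal. We test $H_0:\theta=0$ against $H_1:\theta=\theta_0\ll1$, with type 1 error $\alpha$ and type 2 error $\beta$. The noise is unknown in the sense that we are not told which modes $X$ occupies.

A mode sorter is then misaligned~\cite{almeida2021}, unless some light is spent on aligning it~\cite{grace2020}. Collective quantum measurements have been proposed as a remedy~\cite{almeida2025,mokeev2025}. Gardner \textit{et al.}~\cite{gardner2026}, whose work is our starting point, showed that weak Schur sampling (WSS) is minimax optimal for unitarily invariant hypotheses. Using the rank test of Ref.~\cite{odonnell2015}, they obtained the $1/\theta_0$ scaling independently of the dimension.

Whether this requires nonclassical hardware is a separate question. The baseline in Ref.~\cite{gardner2026} is tomography. Lower bounds are known for spatially local measurements~\cite{tsang2011}, for Gaussian measurements~\cite{wang2025}, and for receivers that measure each sample separately~\cite{chen2021,sirotin2026}. None of these classes contains a general adaptive interferometer with delay lines and photon counters. Such a device stores light coherently and measures many photons jointly. Indeed, one beam splitter performs a swap test on two heralded photons, which has been used for superresolution~\cite{parniak2018}.

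In this work, we bound the performance of all such interferometers and show that a nonclassical resource can be necessary to avoid the Rayleigh curse. We first define the receivers. We then treat noise that fluctuates from frame to frame and noise that is static, before turning to applications.

\textit{Linear receivers.}---A \emph{linear receiver} may store all of the incoming light without loss. It may apply passive interferometers to any spatial and temporal modes, add ancillas in coherent states, and destructively count the photons in any mode. Each operation may depend on all earlier counts and on classical randomness. Receivers of this kind have also been studied in optical communication~\cite{chung2017}.

These operations keep coherent states coherent. On input $\ket{x}$, the $t$th count $k_t$ is therefore conditionally Poisson with mean $|\ell_t(x)|^2$, where:
\begin{align}\label{eq:receiver}
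 \ell_t(x)=a_t^\dagger x+b_t,\qquad \sum_t a_ta_t^\dagger\preceq I .
\end{align}
The vector $a_t$ and the displacement $b_t$ depend on $k_1,\dots,k_{t-1}$. The inequality holds for every record $\tau=(k_1,k_2,\dots)$, since along a fixed record the $a_t^\dagger$ are rows of a submatrix of a unitary.

We take the number of steps to be finite, but our bounds depend neither on that number nor on the $b_t$. They thus extend to limits of such receivers, which we also call linear. These include homodyne and heterodyne detection and, through feed-forward, phase-insensitive amplification~\cite{josse2006}. We exclude squeezing, nondemolition measurements, and single-photon ancillas. Some such exclusion is unavoidable, since single-photon ancillas make linear optics universal for quantum computing~\cite{klm2001}. By a quantum computer, we mean an ideal device that can perform any measurement on the light. We count samples, not gates.

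\textit{Fluctuating noise.}---Suppose that we observe $B$ independent frames of $N$ modes each. In each frame, the pair $(X,\Sigma)$ in Eq.~\ref{eq:field} is drawn afresh from a known distribution. For example, a frame may be one coherence time of the atmosphere. The receiver may act on all frames jointly. We assume:
\begin{quote}
(A) $\E\|X\|^2<\infty$, $\Sigma$ is bounded, and each complex affine hyperplane in $\C^N$ contains $X$ with probability zero or one.
\end{quote}
The last condition holds whenever $X$ is a real-analytic function of parameters that have a density on a connected open set. This is because a nonzero analytic function vanishes only on a set of measure zero.

Two projections describe the background. Its \emph{affine span} is the smallest complex affine subspace that contains $X$ almost surely, and $P$ projects $\C^N$ onto the parallel linear subspace $S$. On Fock space, $\hat\Pi_\perp$ projects onto the kernel of the noise state $\hat\rho_n=\E\ket X\bra X$. Writing $\hat a^\dagger(y)=\sum_jy_j\hat a_j^\dagger$ and $e_1,\dots,e_N$ for the standard basis, we define the rates:
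\begin{align}
 \eta_\lin&=\E\Tr[(I-P)\Sigma],\label{eq:etalin}\\
 \eta_Q&=\E\sum_{j=1}^N\big\|\hat\Pi_\perp\,\hat a^\dagger(\Sigma^{1/2}e_j)\ket X\big\|^2.\label{eq:etaQ}
\end{align}

\begin{theorem}\label{thm:rates}
Fix a distribution satisfying (A), and fix $\alpha\in[0,1)$ and $\kappa>0$. Let $\theta_0=\kappa/B$ and $B\to\infty$. The least type 2 error at type 1 error at most $\alpha$ converges to:
\begin{align}\label{eq:roc}
 \beta=(1-\alpha)e^{-\kappa\eta},
\end{align}
where $\eta=\eta_\lin$ for linear receivers and $\eta=\eta_Q$ for arbitrary measurements.
\end{theorem}

We prove Theorem~\ref{thm:rates} in the Appendix. Its quantum half applies the known principle that one should project onto the kernel of the noise~\cite{gefen2019,gorecki2022,gardner2026}. The main new content is the converse for linear receivers. The rate $\eta_\lin$ is attained by a fixed mode sorter that watches the modes in which the background never fluctuates. No adaptive optics, coherent cancellation, or interference between frames improves on it. If $\eta_\lin=0$, then every linear receiver is asymptotically no better than a blind guess after $\mathcal O(1/\theta_0)$ frames.

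The reason is that a linear receiver must find a dark port before it can use one. Making a fixed fraction of the fluctuating modes arbitrarily dark would require unboundedly many bits of information per frame, which the Holevo bound forbids. A quantum computer can instead test an equation that $X$ obeys without ever learning $X$:

\begin{corollary}\label{cor:variety}
Assume (A) and that $\Sigma\succ0$ almost surely. If some polynomial $f\in\C[x_1,\dots,x_N]$ satisfies $f(X)=0$ almost surely, but does not vanish identically on the affine span of $X$, then $\eta_Q>\eta_\lin$. If $X$ is a polynomial function of real parameters with a joint density, then this condition is also necessary.
\end{corollary}

Linear optics thus nulls only affine subspaces of the field, whereas a quantum measurement can null algebraic varieties. The WSS rank test is the case where $X$ is a matrix and the equations are its minors.

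\textit{Static noise.}---We now let the unknown optics stay fixed, so that a linear receiver can learn them over time. We receive $T$ temporal modes of thermal light in $d$ spatial modes. The total field is a $T\times d$ matrix whose rows are independent, centred, circular Gaussian vectors with covariance $\Gamma$. We know only that $\bar n/2\le\Tr\Gamma\le2\bar n$ and that $\Gamma/\Tr\Gamma$ has spectrum $(1-\theta,\theta,0,\dots,0)$. The hypotheses are:
\begin{align}\label{eq:static}
 H_0:\theta=0,\qquad H_1:\theta_0\le\theta\le2\theta_0 .
\end{align}
This is the purity testing problem of Ref.~\cite{gardner2026} with a rank-one signal, posed for the light as it arrives, before any heralding of single photons. The sample complexity is the nominal photon number $M=\bar nT$ at the least $T$ for which both worst-case errors are at most $1/3$. We denote it by $M_Q$ for arbitrary measurements and by $M_\lin$ for linear receivers.

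\begin{theorem}\label{thm:static}
Let $d\ge2$ and $\bar n\theta_0\le1$, and let $\theta_0$ be below a sufficiently small absolute constant. Then $M_Q=\Theta(1/\theta_0)$ and, for absolute constants $c,C>0$:
\begin{align}
 M_\lin&\le\frac{C}{\theta_0}\min\left\{\frac1{\bar n\theta_0},\,1+\sqrt{\frac d{1+\bar n}}\right\},\label{eq:upper}\\
 M_\lin&\ge\frac{c}{\theta_0}\min\left\{\frac1{\bar n\theta_0},\,1+\sqrt{\frac{d}{(1+\bar n)\log\frac1{\theta_0}}}\right\}.\label{eq:lower}
\end{align}
If also $\bar n\log d\le1$ and $\bar n\theta_0\sqrt d\log(1/\theta_0)\le1$, then $M_\lin=\Theta(\sqrt d/\theta_0)$.
\end{theorem}

\begin{table*}[t]
\begin{ruledtabular}
\begin{tabular}{lll}
Receiver & Sample complexity & Regime\\ \hline
Arbitrary (attained by WSS) & $\Theta(1/\theta_0)$ & all $d\ge2$\\
Linear, many modes & $\Theta[1/(\bar n\theta_0^2)]$ & $d\ge(1+\bar n)\log(1/\theta_0)/(\bar n\theta_0)^2$\\
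Linear, faint source & $\Theta(\sqrt d/\theta_0)$ & $\bar n\log d\le1$ and $\bar n\theta_0\sqrt d\log(1/\theta_0)\le1$\\
Linear, bright source & $\tilde\Theta[(1+\sqrt{d/\bar n})/\theta_0]$ & $\bar n\ge1$ and $d\le1/(\bar n\theta_0^2)$
\end{tabular}
\end{ruledtabular}
\caption{Photons needed to detect a companion of a static thermal source, for small $\theta_0\le1/\bar n$ (Theorem~\ref{thm:static}). The source has about $\bar n$ photons per temporal mode in an unknown combination of $d$ spatial modes. The symbol $\tilde\Theta$ hides a factor of at most $\mathcal O(\sqrt{\log(1/\theta_0)})$.}
\label{tab:results}
\end{table*}

Table~\ref{tab:results} lists the resulting regimes, and the Appendix gives the proof. At any fixed brightness, a linear receiver must either suffer the Rayleigh curse or pay for the dimension. WSS does neither. Conversely, the quantum advantage in this problem is at most a constant once $\bar n\ge d$.

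For the lower bound, we compare a planet with a speckle. A speckle is starlight scattered into an unknown mode, so it fluctuates in step with the star, while a planet fluctuates independently. We show that both act on a linear receiver like dark counts. We then interpolate between the two kinds of dark count. The receiver could tell them apart at a port where the star is very well nulled, but an uncertainty principle limits how often it can find one.

\textit{Exoplanet detection.}---Consider a thermal star seen through fluctuating aberrations. Each frame has $T\ge2$ temporal modes, with $X=\sqrt{\bar n}\,zv^\tp$ and $\Sigma=\bar n\,I_T\otimes uu^\dagger$. The vector $z\in\C^T$ is standard Gaussian. The unit vectors $v,u\in\C^d$, which are independent of $z$, are the aberrated modes of the star and the planet. Suppose that $v$ lies in each fixed hyperplane through the origin with probability zero. For two telescopes with $v=(1,e^{i\varphi})/\sqrt2$, any continuous distribution of $\varphi$ suffices, however narrow. Then:
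\begin{align}\label{eq:star}
 \eta_\lin=0,\quad
 \eta_Q\ge\bar n(T-1)\,\E\Big[\frac n{n+1}\Big]\E\big[1-|u^\dagger v|^2\big],
\end{align}
where $n$ is the number of star photons in a frame. The bound on $\eta_Q$ is attained by WSS (see the Appendix).

SPADE with $v$ revealed in every frame has the rate $\bar nT\,\E[1-|u^\dagger v|^2]$. WSS recovers a fraction of at least $1-(1+1/\bar n)/T$ of this rate without knowing $v$, and linear optics recovers none of it. This comparison takes $\theta_0\to0$ at fixed frame length. Theorem~\ref{thm:static} describes the opposite case of one long frame.

Theorem~\ref{thm:static} also shows that a classic technique is optimal in its class. Let $k$ and $k'$ be the total counts in two temporal modes. The Hanbury Brown--Twiss statistic~\cite{hbt1956} $2kk'-k(k-1)$ has mean $(\Tr\Gamma)^2-\Tr\Gamma^2$ and, for $\bar n\le1$, variance $\mathcal O(\bar n^2)$. Averaging it solves Eq.~\ref{eq:static} with $M=\mathcal O[1/(\bar n\theta_0^2)]$. For faint light, no linear receiver with a dimension-independent guarantee improves on this by more than a constant.

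\textit{Noise spectroscopy.}---Suppose that a classical waveform displaces $N$ temporal modes prepared in vacuum. In each frame, a white stochastic signal with $\Sigma=I$ lies beneath a foreground of $r$ spectral lines, $X_j=\sum_{l=1}^rc_le^{i\omega_lj}$. Let the amplitudes and frequencies have a joint density, with finite mean energy. The affine span of the foreground is all of $\C^N$, so $\eta_\lin=0$. If $N\ge2r+1$, however, the Hankel determinant $\det(X_{i+j-1})_{i,j=1}^{r+1}$ vanishes, and Corollary~\ref{cor:variety} gives $\eta_Q>0$. Estimating the lines and subtracting them by feedback therefore cannot restore the $1/\theta_0$ scaling of photon counting, whereas a quantum measurement can.

\textit{Conclusions.}---We have compared quantum computers with the whole class of adaptive linear receivers for detecting a weak incoherent signal on unknown classical noise. For fluctuating noise satisfying (A), we found both weak-signal rates exactly. For a static rank-one thermal background, we found both sample complexities up to the square root of a logarithm. The advantage identified in Ref.~\cite{gardner2026} thus persists against interferometers with unlimited coherent memory. It remains open to remove the logarithm in Eq.~\ref{eq:lower}, to find the dependence on the rank of a static background, and to identify the weakest nonclassical resource that attains $\eta_Q$.

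\onecolumngrid
\section{Appendix}

We first prove two lemmas on adaptive photon counting. We then prove Theorem~\ref{thm:rates}, Corollary~\ref{cor:variety}, Eq.~\ref{eq:star}, and Theorem~\ref{thm:static}.

The symbols $\lesssim$ and $\asymp$ hide absolute constants, $\TV$ is the total variation distance, and matrix norms are Frobenius norms unless stated otherwise. A standard Gaussian vector in $\C^m$ has density $\pi^{-m}e^{-\|\xi\|^2}$. For gradients and divergences, we identify $\C^m$ with $\mathbb R^{2m}$ and write $x\cdot y=\operatorname{Re}x^\dagger y$. In the lower bounds, we condition on the private randomness of the receiver.

\subsection{Adaptive photon counting}

Let $\xi\in\C^m$ be a hidden standard Gaussian vector and let $r\in[0,1]$. Suppose that, given $\xi$ and the earlier counts, $k_t$ is Poisson with a mean $\lambda_t(r,\xi)$ that is a polynomial in $r$ and the real coordinates of $\xi$. The polynomial may depend on the earlier counts. We assume that it is either positive for $0<r<1$ or identically zero, and we omit steps of the second kind from all sums. Let $p(\tau|r,\xi)$ be the probability of the record, and let $\QQ_r(\tau)$ be its average over $\xi$.

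Gaussian integration by parts along an interpolation is a standard device. The following form of it allows for feed-forward.

\begin{lemma}\label{lem:ibp}
Fix $0<r<1$. Suppose that $\partial_r\lambda_t=2\xi\cdot F_t-\nabla\cdot F_t$, where the $F_t(\xi)$ are polynomial vector fields that may depend on the earlier counts. Define $c_t=k_t/\lambda_t-1$ and:
\begin{align*}
 J(y)=\sum_t\frac{(y\cdot\nabla\lambda_t)^2}{\lambda_t},\qquad
 G(y)=\sum_t\frac{(y\cdot F_t)^2}{\lambda_t},\qquad
 U=\sum_tc_tF_t,\qquad V=\sum_tc_t\nabla\lambda_t .
\end{align*}
Suppose that $J(y)\le j\|y\|^2$ and that the quadratic form $G$ is bounded, uniformly in $\xi$ and $\tau$. Then $\E\|U\|^2=\E\Tr G$, $\E\|V\|^2=\E\Tr J$, and:
\begin{align}\label{eq:ibp}
 \sum_\tau|\partial_r\QQ_r(\tau)|\le\sqrt{3j\,\E\Tr G}+\sqrt{\E\,G(V)} .
\end{align}
\end{lemma}

\begin{proof}
Let $c_t'=c_t^2-k_t/\lambda_t^2$. Then $\partial p/\partial\lambda_t=c_tp$ and $\partial^2p/\partial\lambda_t^2=c_t'p$. Given $\xi$ and the earlier counts, $c_t$ and $c_t'$ are centred and uncorrelated, with variances $1/\lambda_t$ and $2/\lambda_t^2$. The partial sums $U_t,V_t$ of $U,V$ are therefore square-integrable martingales, which gives the two identities.

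For a fixed record, $c_tp$ is bounded and its gradient grows at most polynomially. Integration by parts gives:
\begin{align*}
 \partial_r\QQ_r(\tau)=\E_\xi\sum_t(\partial_r\lambda_t)\,c_tp=\E_\xi\sum_tF_t\cdot\nabla(c_tp)=\E_\xi\big[p\,(Z_1+Z_2)\big],
\end{align*}
where we have grouped each pair of steps by its later member:
\begin{align*}
 Z_1=\sum_t\big[(U_{t-1}\cdot\nabla\lambda_t)c_t+(F_t\cdot\nabla\lambda_t)c_t'\big],\qquad
 Z_2=\sum_t(V_{t-1}\cdot F_t)c_t .
\end{align*}
The left side of Eq.~\ref{eq:ibp} is thus at most $\E|Z_1|+\E|Z_2|$, and both are sums of martingale differences.

The vector $V_{t-1}$ is the conditional mean of $V$ given $\xi$ and the counts before step $t$, and these determine $F_t$ and $\lambda_t$. Jensen's inequality gives:
\begin{align*}
 \E Z_2^2=\E\sum_t\frac{(V_{t-1}\cdot F_t)^2}{\lambda_t}\le\E\,G(V).
\end{align*}
The same argument, together with $\|\nabla\lambda_t\|^2/\lambda_t\le j$, gives:
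\begin{align*}
 \E Z_1^2\le\E\,J(U)+2\,\E\sum_t\frac{(F_t\cdot\nabla\lambda_t)^2}{\lambda_t^2}\le3j\,\E\Tr G .
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

As a consequence, a weak Gaussian field acts on any linear receiver like dark counts.

\begin{lemma}\label{lem:dark}
Suppose that the means are $\|L_t\xi+b_t\|^2$, where $\xi\in\C^m$ is standard Gaussian and the matrices $L_t$ and vectors $b_t$ depend on the earlier counts. If $\sum_tL_t^\dagger L_t\preceq\epsilon I$ for every record, then replacing the means by $\|b_t\|^2+\|L_t\|^2$ changes the distribution of the record by at most $2\epsilon\sqrt m$ in total variation.
\end{lemma}

\begin{proof}
Take $\lambda_t=\|rL_t\xi+b_t\|^2+(1-r^2)\|L_t\|^2$ and $F_t=L_t^\dagger(rL_t\xi+b_t)$. Since $\nabla\cdot F_t=2r\|L_t\|^2$, the identity assumed in Lemma~\ref{lem:ibp} holds. We have $(y\cdot F_t)^2\le\lambda_t\|L_ty\|^2$, so $G(y)\le\epsilon\|y\|^2$ and $\Tr G\le2m\epsilon$. Also $\nabla\lambda_t=2rF_t$, so $J=4r^2G$. The right side of Eq.~\ref{eq:ibp} is therefore at most $(\sqrt{24}+\sqrt8)\,r\epsilon\sqrt m\le8r\epsilon\sqrt m$. Integrating over $r$ and dividing by two proves the claim.
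\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}: linear receivers}

By rescaling $\kappa$ and applying a fixed displacement, we may assume that $\Sigma\preceq I$ and that the affine span is $S$. Let $P_\perp=I-P$.

To attain Eq.~\ref{eq:roc}, count the photons in $S^\perp$. Reject $H_0$ after any click, and otherwise reject it with probability $\alpha$. There are no clicks under $H_0$. Under $H_1$, the probability of no click is $[\E\det(I+\theta_0P_\perp\Sigma P_\perp)^{-1}]^B\to e^{-\kappa\eta_\lin}$.

For the converse, let $X$, $\Sigma$, and $P$ now denote the direct sums over all frames, and let $D=B\dim S$. Given $\delta>0$, call step $t$ \emph{nulled} if $|\ell_t(X)|^2\le\delta\|Pa_t\|^2$. The effective number of nulled modes is:
\begin{align*}
 W=\sum_{t\ \mathrm{nulled}}\|Pa_t\|^2 .
\end{align*}
Let $\PP_0$ be the joint distribution of $(X,\Sigma,\tau)$ under $H_0$. The next lemma combines the Holevo bound with a small-ball estimate. Ref.~\cite{rudelson2015} gives related estimates for independent coordinates.

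\begin{lemma}\label{lem:ports}
Assume (A). For all $p,q\in(0,1)$, there is a $\delta>0$ such that $\PP_0[W>qD]\le p$ for every $B$ and every linear receiver.
\end{lemma}

\begin{proof}
We may assume that $D>0$. For the background $X_1$ of one frame, define:
\begin{align*}
 \omega(\varepsilon)=\sup_{e\in S,\ \|e\|=1,\ c\in\C}\E\exp\!\big(-|e^\dagger X_1-c|^2/\varepsilon\big).
\end{align*}
We claim that $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Any sequence $(e_n,c_n)$ has a subsequence along which $e_n\to e$ and either $|c_n|\to\infty$ or $c_n\to c$. If $\varepsilon_n\to0$, then the integrand tends to zero, except possibly on the hyperplane $e^\dagger x=c$. This hyperplane does not contain $S$, so by (A) it has probability zero. Dominated convergence proves the claim.

In Steps 1--3, we fix a list $(a_t,b_t)$ satisfying Eq.~\ref{eq:receiver}, independently of $X$.

\emph{Step 1: select nearly independent ports.} For $Pa_t\ne0$, let $n_t=Pa_t/\|Pa_t\|$, and give step $t$ the weight $\pi_t=\|Pa_t\|^2/D$. Then $\sum_t\pi_tn_tn_t^\dagger\preceq P/D$ and $\sum_t\pi_t\le1$. Let $m=\lceil qD/4\rceil$. Call a sequence $(t_1,\dots,t_m)$ \emph{spread} if each $n_{t_i}$ has squared distance at least $1/2$ from the span of its predecessors. Given the predecessors, the steps that violate this condition have total weight at most $2(m-1)/D\le q/2$.

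If $W>qD$, then the nulled steps have total weight greater than $q$. The spread sequences of nulled steps then have total product weight at least $(q/2)^m$. Markov's inequality gives:
\begin{align}\label{eq:spread}
 \Pr[W>qD]\le(2/q)^m\max_{\mathrm{spread}}\Pr[t_1,\dots,t_m\text{ are all nulled}].
\end{align}

\emph{Step 2: pass to a subspace.} The Gram matrix of a spread sequence has trace $m$ and determinant at least $2^{-m}$. At least $m/2$ of its eigenvalues are at least $1/32$, since otherwise its determinant would be at most $32^{-m/2}e^m<2^{-m}$. Let $\mathcal E\subseteq S^B$ be the span of the corresponding right singular vectors of the matrix with rows $n_{t_i}^\dagger$. Then $\dim\mathcal E\ge qD/8$. If all of the $t_i$ are nulled, then:
\begin{align}\label{eq:ball}
 \|P_{\mathcal E}X-y\|^2\le32\delta m ,
\end{align}
where $P_{\mathcal E}$ projects onto $\mathcal E$ and $y\in\mathcal E$ is determined by the list and the sequence.

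\emph{Step 3: expose one frame at a time.} Choose an orthonormal basis of $S^B$ in which each vector belongs to one frame. Set $\mathcal E_1=\mathcal E$. While $\dim\mathcal E_i\ge qD/16$, some basis vector $g$ has $\|P_{\mathcal E_i}g\|^2\ge q/16$. Let $f_i$ be the unit vector along $P_{\mathcal E_i}g$, and let $\mathcal E_{i+1}$ consist of the vectors in $\mathcal E_i$ that vanish on the frame of $g$. Then $f_i\perp\mathcal E_{i+1}$, and the component of $f_i$ in that frame has squared norm at least $q/16$.

Each round lowers the dimension by at most $\dim S$, so we obtain at least $qB/16$ orthonormal vectors $f_i$. The frame chosen in round $i$ does not appear in any later $f_{i'}$. Integrating over the chosen frames in order therefore gives:
\begin{align*}
 \E\exp\!\left(-\frac{\|P_{\mathcal E}X-y\|^2}{32\delta}\right)
 \le\E\prod_i\exp\!\left(-\frac{|f_i^\dagger(X-y)|^2}{32\delta}\right)
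 \le\omega(512\delta/q)^{qB/16}.
\end{align*}
The probability of Eq.~\ref{eq:ball} is at most $e^m$ times this. Since $m\le NB$, Eq.~\ref{eq:spread} yields:
\begin{align}\label{eq:fixedlist}
 \Pr[W>qD]\le\big[(2e/q)^N\omega(512\delta/q)^{q/16}\big]^B=:e^{-RB},
\end{align}
where $R\to\infty$ as $\delta\to0$, uniformly in $B$ and in the list.

\emph{Step 4: restore the feed-forward.} The record determines the list. By Eq.~\ref{eq:fixedlist}, the event $W>qD$ has probability at most $e^{-RB}$ under the product of the marginals of $X$ and $\tau$. Data processing for the relative entropy then bounds the mutual information from below:
\begin{align*}
 I(X;\tau)\ge RB\,\PP_0[W>qD]-\log2 .
\end{align*}
The Holevo bound~\cite{holevo} gives $I(X;\tau)\le B\,H(\hat\rho_n)$, where $H$ is the von Neumann entropy. This entropy is finite, because $\hat\rho_n$ has finite mean energy in finitely many modes. Hence $\PP_0[W>qD]\le[H(\hat\rho_n)+\log2]/R$, which is at most $p$ for small $\delta$.
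\end{proof}

We now prove the converse. Condition on $(X,\Sigma)$ and apply Lemma~\ref{lem:dark} with $L_t=\sqrt{\theta_0}\,a_t^\dagger\Sigma^{1/2}$. At a cost of $2\theta_0\sqrt{NB}=o(1)$ in total variation, the means under $H_1$ become $|\ell_t(X)|^2+\mu_t$, where $\mu_t=\theta_0\|\Sigma^{1/2}a_t\|^2$. Call the resulting joint distribution $\PP_\mu$. Fix $p\in(0,1)$. Then:
\begin{align}\label{eq:split}
 \mu_t\le(1+p)\theta_0\|\Sigma^{1/2}P_\perp a_t\|^2+\frac{2\theta_0}p\|Pa_t\|^2 .
\end{align}

Take $\delta$ from Lemma~\ref{lem:ports} with $q=p^2/N$. Set $\nu_t=0$ on nulled steps and $\nu_t=\min\{\mu_t,\,2\theta_0\|Pa_t\|^2/p\}$ on the others. Let $\PP_\nu$ be the joint distribution with means $|\ell_t(X)|^2+\nu_t$. The relative entropy of a Poisson variable of mean $\lambda+\nu$ with respect to one of mean $\lambda$ is at most $\nu^2/\lambda$. By the chain rule, the relative entropy of $\PP_\nu$ with respect to $\PP_0$ is at most $4\theta_0^2NB/(p^2\delta)=o(1)$. Hence $\TV(\PP_\nu,\PP_0)=o(1)$.

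Since $\mu_t\ge\nu_t$, comparing the Poisson probabilities factor by factor gives $d\PP_\mu\ge e^{-Z}d\PP_\nu$, where $Z=\sum_t(\mu_t-\nu_t)$. By Eqs.~\ref{eq:receiver} and~\ref{eq:split}:
\begin{align*}
 Z\le(1+p)\theta_0\Tr[P_\perp\Sigma]+2\theta_0W/p .
\end{align*}
The law of large numbers and Lemma~\ref{lem:ports} show that $Z\le(1+p)\kappa\eta_\lin+3\kappa p$ with $\PP_0$-probability at least $1-p-o(1)$. Any test with type 1 error at most $\alpha$ therefore has:
\begin{align*}
 \beta\ge(1-\alpha-p)\,e^{-(1+p)\kappa\eta_\lin-3\kappa p}-o(1),
\end{align*}
uniformly over linear receivers. Letting $B\to\infty$ and then $p\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rates}: arbitrary measurements}

We purify one frame by the Fock-space-valued function $\Psi_\theta(X,\Sigma,\xi)=\hat D(\sqrt\theta\,\Sigma^{1/2}\xi)\ket X$, where $\hat D$ is the displacement operator. The purifying system is the tensor product of the $L^2$ spaces of $(X,\Sigma)$ and of $\xi$. In the second factor, let $\ket0$ be the constant function and let $\ket1,\dots,\ket{2N}$ be the functions $\xi_j$ and $\bar\xi_j$. These are orthonormal. Since the energy is finite, $\Psi_0$ lies in the domain of the generator of the displacement, and:
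\begin{align*}
 \Psi_\theta=\psi\otimes\ket0+\sqrt\theta\sum_{j=1}^{2N}\Phi_j\otimes\ket j+o(\sqrt\theta).
\end{align*}
Here, $\psi$ purifies $\hat\rho_n$. The coefficient of $\xi_j$ is $\hat a^\dagger(\Sigma^{1/2}e_j)\ket X$, and that of $\bar\xi_j$ is a multiple of $\ket X$. Since $\hat\Pi_\perp\ket X=0$ almost surely, we have $\sum_j\|\hat\Pi_\perp\Phi_j\|^2=\eta_Q$. A measurement of $\hat\Pi_\perp$ thus clicks with probability $\theta\eta_Q+o(\theta)$ per frame, and never under $H_0$. This attains Eq.~\ref{eq:roc}.

For the converse, fix $p>0$. By the Schmidt decomposition, the vectors $\hat G\psi$, with $\hat G$ a bounded operator on the first purifying factor, are dense in the kernel of $\hat\Pi_\perp\otimes I$. We can therefore choose $\hat G_j$ with $\sum_j\|\Phi_j-\hat G_j\psi\|^2\le\eta_Q+p$. Apply the unitary $\exp[-\sqrt\theta\sum_j(\hat G_j\otimes\ket j\bra0-\mathrm{h.c.})]$ to the purifying system. This replaces each $\Phi_j$ by $\Phi_j-\hat G_j\psi$ in the expansion above. The component $\chi$ of the new purification along $\ket0$ then satisfies:
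\begin{align*}
 \chi=\psi+o(\sqrt\theta),\qquad\|\chi\|^2\ge1-\theta(\eta_Q+p)-o(\theta).
\end{align*}
The fidelity of $\chi/\|\chi\|$ with $\psi$ is $1-o(\theta)$, so the fidelity of their $B$th tensor powers tends to one when $\theta=\kappa/B$. Keeping only the component $\chi^{\otimes B}$ gives $\beta\ge\|\chi\|^{2B}[1-\alpha-o(1)]$ for every measurement. Letting $B\to\infty$ and then $p\to0$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:variety}}

We again displace the affine span to $S$. The vector $\hat a^\dagger(P_\perp y)\ket X$ has one photon in $S^\perp$. It thus lies in the range of $\hat\Pi_\perp$, is orthogonal to $\hat a^\dagger(Py)\ket X$, and has norm $\|P_\perp y\|$. Hence:
\begin{align}\label{eq:gap}
 \eta_Q-\eta_\lin=\E\sum_j\big\|\hat\Pi_\perp\hat a^\dagger(P\Sigma^{1/2}e_j)\ket X\big\|^2 .
\end{align}

Let $f$ be a nonzero polynomial on $S$ of least degree such that $f(X)=0$ almost surely. By minimality, its derivative at $X$ is nonzero with positive probability. For any $x$, the vector $f(\hat a)^\dagger\ket x$ is almost surely orthogonal to $\ket X$, so it lies in the range of $\hat\Pi_\perp$. If $f(x)=0$, then its inner product with $\hat a^\dagger(y)\ket x$ is the directional derivative $\partial_yf(x)$. Since the vectors $P\Sigma^{1/2}e_j$ span $S$, Eq.~\ref{eq:gap} is positive.

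Conversely, suppose that $X=\phi(\zeta)$ for a polynomial map $\phi$ and parameters $\zeta$ with a density, and that no such $f$ exists. The components of $\phi$ in a basis of $S$ are then algebraically independent. By the Jacobian criterion, the image of $\phi$ on complex parameters contains an open subset of $S$. A vector $\varphi$ in the kernel of $\hat\rho_n$ defines an entire function $f(x)=e^{\|x\|^2/2}\langle\varphi|x\rangle$ with $f(X)=0$ almost surely. The entire function $f\circ\phi$ vanishes on a set of real parameters of positive measure, and hence identically. Thus $f$ vanishes on $S$. The support of $\hat\rho_n$ is therefore the whole Fock space of $S$, and Eq.~\ref{eq:gap} is zero. \qed

\subsection{Proof of Eq.~\ref{eq:star}}

For any nonzero $T\times d$ matrix $A$, we have $Av\ne0$ almost surely, so $z^\tp Av$ has no atoms. Every affine hyperplane thus has probability zero. Hence (A) holds, $P=I$, and $\eta_\lin=0$.

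Each photon has a temporal index and a spatial index. Let $\hat\Pi_{\rm sym}$ project the spatial indices of all photons onto their symmetric subspace. This is the one-row outcome of WSS. It fixes every $\ket X$, so $\hat\Pi_\perp\succeq I-\hat\Pi_{\rm sym}$.

Add a photon in the mode $y\otimes x$ to $n$ photons in the mode $z\otimes v$. If $y\parallel z$ or $x\parallel v$, then the result is fixed by $\hat\Pi_{\rm sym}$. If $y\perp z$ and $x\perp v$, then the spatial state is a uniform mixture over the $n+1$ positions of $x$, and it is rejected with probability $n/(n+1)$. By linearity:
\begin{align*}
 \big\|(I-\hat\Pi_{\rm sym})\hat a^\dagger(y\otimes u)\ket X\big\|^2=\|y_\perp\|^2\,(1-|u^\dagger v|^2)\;\E\Big[\frac n{n+1}\,\Big|\,z\Big],
\end{align*}
where $y_\perp$ is the part of $y$ orthogonal to $z$. Summing over an orthonormal basis of vectors $y$ gives Eq.~\ref{eq:star}. Finally, $n$ is Poisson with mean $\bar n\|z\|^2$ given $z$. Thus $\E[1/(n+1)]\le\E[1/(\bar n\|z\|^2)]=1/[\bar n(T-1)]$, which gives the fraction quoted in the main text. \qed

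\subsection{Proof of Theorem~\ref{thm:static}: lower bounds}

Let $K=\theta_0M$ be the nominal number of signal photons. First compare $\Gamma_0=\bar n(1-\theta_0)e_1e_1^\dagger$ with $\Gamma_0+\bar n\theta_0e_2e_2^\dagger$. The trace distance between the two states of the light is $1-(1+\bar n\theta_0)^{-T}\le K$. Every successful measurement therefore needs:
\begin{align}\label{eq:trivial}
 K\ge1/3 .
\end{align}

For linear receivers, we use the following uncertainty principle. It is the standard pointwise bound in a polyanalytic Fock space (see, e.g., Ref.~\cite{haimi2013}), and we include its short proof.

\begin{lemma}\label{lem:husimi}
Let $f(x)=f_0(x)+\bar xf_1(x)$, where $f_0$ and $f_1$ are entire functions from $\C$ to a Hilbert space. For all $\gamma>0$ and $x_0\in\C$:
\begin{align*}
 \|f(x_0)\|^2e^{-\gamma|x_0|^2}\le\frac{2\gamma}\pi\int\|f(x)\|^2e^{-\gamma|x|^2}d^2x .
\end{align*}
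\end{lemma}

\begin{proof}
Replacing $f(x)$ by $f(x+x_0)e^{-\gamma\bar x_0x-\gamma|x_0|^2/2}$ reduces the claim to $x_0=0$. The average of $f$ over the circle of radius $|x|$ is $f(0)+\gamma|x|^2c$, where $c=f_1'(0)/\gamma$. Under the density $(\gamma/\pi)e^{-\gamma|x|^2}$, this average has mean square $\|f(0)+c\|^2+\|c\|^2\ge\|f(0)\|^2/2$. The mean square of $f$ is at least as large.
\end{proof}

Define $h(y)=y\log(e/y)$ for $0<y\le1$ and $h(y)=1$ for $y>1$. This function is concave and nondecreasing. The next lemma is the core of the proof.

\begin{lemma}\label{lem:speckle}
Let $z,w\in\C^T$ and $v,u\in\C^d$ be independent standard Gaussian vectors, and let $g,\epsilon>0$. Let $\PP_0$ and $\PP_1$ be the distributions of the record of a linear receiver for the fields $\sqrt{g+\epsilon}\,zv^\tp$ and $\sqrt g\,zv^\tp+\sqrt\epsilon\,wu^\tp$, respectively. Then:
\begin{align}\label{eq:speckle}
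 \TV(\PP_0,\PP_1)\le4\epsilon T\sqrt d+2\epsilon d\sqrt T+4\sqrt{\epsilon(g+\epsilon)Td^2\;h(2\epsilon/g+2\epsilon T)} .
\end{align}
The same bound holds with $T$ and $d$ exchanged.
\end{lemma}

\begin{proof}
The last claim follows from the first by transposing the fields. Reshape $\bar a_t$ into a $T\times d$ matrix $A_t$, and write $X=\sqrt g\,zv^\tp$ and $\ell_t=\ell_t(X)=\sqrt g\,z^\tp A_tv+b_t$. Eq.~\ref{eq:receiver} implies that, for all $y\in\C^T$ and $x\in\C^d$:
\begin{align}\label{eq:frame}
 \sum_t|y^\tp A_tx|^2\le\|y\|^2\|x\|^2,\qquad
 \sum_t\|A_t^\tp y\|^2\le d\|y\|^2,\qquad
 \sum_t\|A_t\|^2\le Td .
\end{align}
Let $\QQ_r$ be the distribution of the record, averaged over $z$ and $v$, when the means are:
\begin{align*}
 \lambda_t=|\ell_t|^2+\mu_t,\qquad\mu_t=r\epsilon\|A_t^\tp z\|^2+(1-r)\epsilon\|A_t\|^2 .
\end{align*}

\emph{Step 1: the endpoints.} Starting from $\PP_1$, apply Lemma~\ref{lem:dark} to $u$ with $z,v,w$ fixed and $L_t=\sqrt\epsilon\,w^\tp A_t$. The means become $|\ell_t|^2+\epsilon\|A_t^\tp w\|^2$, at an average cost of $2\epsilon\sqrt d\,\E\|w\|^2=2\epsilon T\sqrt d$. These means are the squared norms of the vectors $(\ell_t,\sqrt\epsilon A_t^\tp w)$. Applying the lemma again, now to $w$, gives $\QQ_0$ at a cost of $2\epsilon d\sqrt T$.

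The field under $\PP_0$ has the same distribution as $\sqrt g\,zv^\tp+\sqrt\epsilon\,zu^\tp$, which is a star with a speckle. Applying Lemma~\ref{lem:dark} to $u$ gives $\TV(\PP_0,\QQ_1)\le2\epsilon T\sqrt d$. It remains to bound $\TV(\QQ_0,\QQ_1)$.

\emph{Step 2: the interpolation.} Fix $0<r<1$, condition on $v$, and apply Lemma~\ref{lem:ibp} with $\xi=z$ and $F_t=\frac\epsilon2\bar A_tA_t^\tp z$. This choice is valid because:
\begin{align*}
 2z\cdot F_t-\nabla\cdot F_t=\epsilon\|A_t^\tp z\|^2-\epsilon\|A_t\|^2=\partial_r\lambda_t .
\end{align*}
The Cauchy--Schwarz inequality gives $(y\cdot\nabla\lambda_t)^2\le4\lambda_t(g|y^\tp A_tv|^2+\epsilon\|A_t^\tp y\|^2)$. By Eq.~\ref{eq:frame}, we may take $j=4(g\|v\|^2+\epsilon d)$. Define:
\begin{align*}
 q_t=\min\{1,\ \epsilon\|A_t^\tp z\|^2/|\ell_t|^2\},
\end{align*}
with $q_t=0$ if $A_t^\tp z=0$. This quantity is small unless the star is well nulled at step $t$. Since $\epsilon\|A_t^\tp z\|^2/\lambda_t\le q_t/r$, we have:
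\begin{align}\label{eq:G}
 G(y)\le\frac\epsilon{4r}\sum_tq_t\|A_t^\tp y\|^2\le\frac{\epsilon d}{4r}\|y\|^2,\qquad
 \Tr G\le\frac\epsilon{4r}\sum_tq_t\|A_t\|^2 .
\end{align}
Since $\nabla\mu_t=4rF_t$, we can write $V=V^\circ+4rU$ with $V^\circ=\sum_tc_t\nabla|\ell_t|^2$. Given $v$, Eq.~\ref{eq:G} yields $\E\,G(4rU)\le4\epsilon d\,\E\Tr G\le j\,\E\Tr G$. Using the triangle inequality in Eq.~\ref{eq:ibp} and averaging over $v$, we obtain:
\begin{align}\label{eq:twoterms}
 \sum_\tau|\partial_r\QQ_r(\tau)|\le(\sqrt3+1)\sqrt{\E[j\Tr G]}+\sqrt{\E\,G(V^\circ)} .
\end{align}

\emph{Step 3: deep nulls are rare.} Fix $z$, a complete record $\tau$, and a step $t$. Then $A_t$ and $b_t$ are fixed. Let $\gamma=1+g\|z\|^2$. Call a weight $R(v)$ \emph{admissible} if $R(v)=e^{-\|X\|^2}\|f(v)\|^2$, where the restriction of $f$ to each complex affine line has the form in Lemma~\ref{lem:husimi}. We claim that every admissible weight satisfies:
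\begin{align}\label{eq:anti}
 \E_v[q_tR]\le h(2\gamma\epsilon/g)\,\E_v[R],
\end{align}
where $\E_v$ is the average over the Gaussian prior.

We may assume that $A_t^\tp z\ne0$. Let $x$ be the coordinate of $v$ along the unit vector parallel to $\overline{A_t^\tp z}$, and fix the orthogonal coordinates. Then $q_t=\min\{1,\ \epsilon/(g|x-x_0|^2)\}$ for some $x_0$. The prior and the factor $e^{-\|X\|^2}$ combine to give $e^{-\gamma\|v\|^2}$. By Lemma~\ref{lem:husimi}, the normalised density of $x$ under the prior weighted by $R$ is at most $2\gamma/\pi$. The event $q_t>s$ thus has weighted probability at most $2\gamma\epsilon/(gs)$. Integrating $\min\{1,\,2\gamma\epsilon/(gs)\}$ over $0<s<1$ proves Eq.~\ref{eq:anti}.

By concavity, the average of $h(2\gamma\epsilon/g)$ over $z$ is at most $\bar h=h(2\epsilon/g+2\epsilon T)$.

\emph{Step 4: both terms have admissible weights.} For fixed $z$ and $r$, the dark counts $\mu_t$ do not depend on $v$. The receiver with these dark counts added is a quantum measurement $\{\hat E_\tau\}$, and $p=\bra X\hat E_\tau\ket X$. The vector $e^{\|X\|^2/2}\ket X$ is entire in $v$, and $j$ is the squared norm of the entire vector $(2\sqrt g\,v,\,2\sqrt{\epsilon d})$. Hence $jp$ is admissible. Applying Eq.~\ref{eq:anti}, and then summing over $t$ and $\tau$ with Eqs.~\ref{eq:frame} and~\ref{eq:G}, gives:
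\begin{align}\label{eq:term1}
 \E[j\Tr G]\le\frac{\epsilon Td}{4r}\,\bar h\,\E[j]=\frac{\epsilon(g+\epsilon)Td^2\,\bar h}r .
\end{align}

For the second term, $V^\circ$ is the gradient of $\log\bra X\hat E_\tau\ket X$ in $z$ with $\hat E_\tau$ held fixed. Differentiating the coherent state gives:
\begin{align*}
 pV_i^\circ=2\bra{\phi_i}\hat E_\tau\ket X,\qquad
 \ket{\phi_i}=\sqrt g\sum_{l=1}^dv_l(\hat a_{il}^\dagger-\bar X_{il})\ket X,\qquad
 \langle\phi_i|\phi_i\rangle=g\|v\|^2 .
\end{align*}
By the Cauchy--Schwarz inequality:
\begin{align*}
 p\,\|A_t^\tp V^\circ\|^2\le R_t:=4\sum_{l=1}^d\Big\|\hat E_\tau^{1/2}\sum_{i=1}^T(\bar A_t)_{il}\ket{\phi_i}\Big\|^2 .
\end{align*}
The only nonholomorphic dependence of $e^{\|X\|^2/2}\ket{\phi_i}$ on $v$ is through $\sum_lv_l\bar X_{il}=\sqrt g\,\bar z_i\|v\|^2$, which has degree one in $\bar v$. Thus $R_t$ is admissible. The middle inequality of Eq.~\ref{eq:frame}, applied to each Hilbert-space coordinate, gives $\sum_tR_t\le4d\sum_i\bra{\phi_i}\hat E_\tau\ket{\phi_i}$. Therefore $\sum_\tau\sum_tR_t\le4dTg\|v\|^2$. By Eqs.~\ref{eq:G} and~\ref{eq:anti}:
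\begin{align}\label{eq:term2}
 \E\,G(V^\circ)\le\frac{\epsilon gTd^2\,\bar h}r .
\end{align}

We insert Eqs.~\ref{eq:term1} and~\ref{eq:term2} into Eq.~\ref{eq:twoterms} and integrate over $r$. Since $\frac12\int_0^1r^{-1/2}dr=1$ and $\sqrt3+2<4$, the distance $\TV(\QQ_0,\QQ_1)$ is at most the last term of Eq.~\ref{eq:speckle}.
\end{proof}

We now choose $(g+\epsilon)d=\bar n$ and $\epsilon d=\frac32\bar n\theta_0$, so that $\epsilon/g\le2\theta_0$. Given $u$ and $v$, the two fields in Lemma~\ref{lem:speckle} are thermal, with covariances $(g+\epsilon)vv^\dagger$ and $gvv^\dagger+\epsilon uu^\dagger$. As $d$ grows, $\|u\|^2/d$ and $\|v\|^2/d$ concentrate at one, and $u^\dagger v/d$ concentrates at zero. For $d$ above an absolute constant, the covariances therefore satisfy the brightness promise and the respective hypotheses in Eq.~\ref{eq:static} with probability at least $0.99$. For smaller $d$, all of the claimed lower bounds follow from Eq.~\ref{eq:trivial}.

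A successful receiver must then have $\TV(\PP_0,\PP_1)\ge0.3$. Note that $K^2/T=\bar n\theta_0K$. Eq.~\ref{eq:speckle} with $T$ and $d$ exchanged gives:
\begin{align*}
 1\lesssim\bar n\theta_0K+\frac{K^2}d+\frac{K^2}{\theta_0d}\,h(4\theta_0+3\bar n\theta_0)
 \lesssim\bar n\theta_0K+\frac{K^2(1+\bar n)\log(1/\theta_0)}d .
\end{align*}
Together with Eq.~\ref{eq:trivial}, this proves Eq.~\ref{eq:lower}. Eq.~\ref{eq:speckle} as written, with the subadditivity of $h$ and $3K\ge1$, gives:
\begin{align*}
 1\lesssim\bar n\theta_0K+\frac{K^2}d+\bar nK\,h(4\theta_0+3K/d)
 \lesssim\bar n\theta_0K\log(1/\theta_0)+\frac{K^2(1+\bar n\log d)}d .
\end{align*}
Under the final conditions of Theorem~\ref{thm:static}, the right side is $\lesssim K/\sqrt d+K^2/d$. Hence $K\gtrsim\sqrt d$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:static}: upper bounds}

Let $X$ now denote the total $T\times d$ field. In each bound that we must attain, $K$ exceeds a large constant, and so does $T=K/(\bar n\theta_0)\ge K$. With probability at least $0.99$, a $T\times2$ standard Gaussian matrix then has both squared singular values in $[T/2,2T]$. We condition on $X$ in this event. It has rank at most two, and its squared singular values satisfy $m_1\asymp M$, with $m_2=0$ under $H_0$ and $m_2\asymp K$ under $H_1$.

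The state $\ket X$ contains a Poisson number $n$ of photons, with mean $m_1+m_2$. Each photon is in the state $X/\|X\|\in\C^T\otimes\C^d$, whose Schmidt weights are $1-\vartheta$ and $\vartheta=m_2/(m_1+m_2)$.

\emph{Quantum test.} Measure $\hat\Pi_{\rm sym}$, as in Refs.~\cite{odonnell2015,gardner2026}. Under $H_0$, the state always passes. Under $H_1$, it passes with probability $\sum_{i=0}^n\vartheta^i(1-\vartheta)^{n-i}\le2(1-\vartheta)^n$. The average of this bound over $n$ is $2e^{-m_2}$. Thus $M_Q=\mathcal O(1/\theta_0)$.

\emph{First linear test.} Let $m=\min(T,d)$, and let $\hat\sigma$ be the reduced state of one photon on the index of dimension $m$. Split the light into so many weak portions that, with high probability, none contains two photons. Measure the portions in turn, using an interferometer on that index. This implements any adaptive sequence of single-copy measurements on $\Omega(M)$ copies of $\hat\sigma$.

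We use two published results on single-copy measurements in dimension $m$. Each holds with any fixed success probability.
\begin{itemize}
\item[(i)] The purity can be estimated to additive error $\varepsilon$ from $\mathcal O(\max\{\varepsilon^{-2},\sqrt m/\varepsilon\})$ copies (Theorem~6 of Ref.~\cite{anshu2022}).
\item[(ii)] The state can be estimated to error $\varepsilon$ in operator norm from $\mathcal O(m/\varepsilon^2)$ copies measured in Haar-random bases~\cite{guta2020}.
\end{itemize}
We show that $\mathcal O(\sqrt m/\theta_0)$ copies suffice for our test. Let $\zeta=\theta_0\sqrt m$. If $\zeta\ge1$, then this follows from (i) with $\varepsilon\asymp\theta_0$.

If $\zeta<1$, we filter the state first (cf.\ Refs.~\cite{grace2020,liu2026}). By (ii) and eigenvector perturbation, $\mathcal O(m/\zeta)$ copies give a unit vector $e$ with $e^\dagger\hat\sigma e\ge1-\mathcal O(\zeta)$. Attenuate the intensity of the mode $e$ by the factor $\zeta$. A photon survives with probability $\asymp\zeta$, and its state is pure under $H_0$. The compression of $I-(1-\zeta)ee^\dagger$ to any plane has determinant at least $\zeta$. Under $H_1$, the two nonzero eigenvalues of the unnormalised filtered state therefore have product at least $\zeta\vartheta(1-\vartheta)$. After normalisation, its purity is $1-\Omega(\theta_0/\zeta)=1-\Omega(1/\sqrt m)$. By (i), $\mathcal O(m)$ surviving photons suffice, and these cost $\mathcal O(m/\zeta)=\mathcal O(\sqrt m/\theta_0)$ copies.

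This test thus succeeds whenever:
\begin{align}\label{eq:test1}
 K\ge C_1\sqrt{\min(T,d)},
\end{align}
for an absolute constant $C_1$. It gives $M_\lin=\mathcal O(\sqrt d/\theta_0)$. It also gives $M_\lin=\mathcal O[1/(\bar n\theta_0^2)]$, since $K^2/T=\bar n\theta_0^2M$.

\emph{Second linear test.} It remains to treat $K\ge C[1+\sqrt{d/(1+\bar n)}]$. Let $C_2$ be a large constant, chosen after $C_1$ and before $C$. If $M\le C_2\max(T,d)$, then $d/(1+\bar n)=Td/(T+M)\ge\min(T,d)/(1+C_2)$, and Eq.~\ref{eq:test1} holds for large $C$. We may therefore assume that $M>C_2\max(T,d)$ and that Eq.~\ref{eq:test1} fails. In particular, $\bar n>1$ and $K\lesssim\min(T,d)$.

We now null the star in time and in space at once. Split the light into three equal parts and heterodyne two of them. After rescaling, this gives $Y_i=X+\sqrt3\,\Xi_i$ for $i=1,2$, where the $\Xi_i$ are independent standard Gaussian matrices. Let $y'$ and $x'$ be the leading left and right singular vectors of $Y_1$. With high probability, $\Xi_1$ has operator norm $\mathcal O(\sqrt{T+d})$, which is small compared with $\sqrt{m_1}$. Each of $y'$ and $x'$ then has overlap at least $1/2$ with the corresponding singular vector of $X$.

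Let $y$ and $x$ be the unit vectors along $Y_2x'$ and $Y_2^\dagger y'$, and use coordinates in the singular bases of $X$. Each of $\Xi_2x'$ and $\Xi_2^\dagger y'$ is a standard Gaussian vector. With total probability at least $0.9$, we thus have:
\begin{align}\label{eq:pilot}
 1-|y_1|^2\lesssim T/M,\qquad1-|x_1|^2\lesssim d/M,\qquad|y_2|^2+|x_2|^2\lesssim K/M=\theta_0 .
\end{align}

Sort the third part into the four ports $\{y,y^\perp\}\times\{x,x^\perp\}$. The counts $k_{il}$ are independent Poisson variables with means $\Lambda_{il}/3$, where $\Lambda_{il}$ is the squared norm of the corresponding block of $X$. The statistic $Z=k_{11}k_{22}-k_{12}k_{21}$ has mean $\Delta/9$, where:
\begin{align*}
 \Delta&=\Lambda_{11}\Lambda_{22}-\Lambda_{12}\Lambda_{21}
 =|y^\dagger Xx|^2\|X\|^2-\|y^\dagger X\|^2\|Xx\|^2\\
 &=m_1m_2(|y_1|^2-|y_2|^2)(|x_1|^2-|x_2|^2)+2(m_1+m_2)\sqrt{m_1m_2}\,\operatorname{Re}(\bar y_1x_1y_2\bar x_2).
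\end{align*}
Under $H_0$, we have $\Delta=0$ exactly. Under $H_1$, Eq.~\ref{eq:pilot} shows that the first term is $\asymp MK$ and the second is $\mathcal O(\sqrt{\theta_0}\,MK)$. Hence $\Delta\gtrsim MK$ for small $\theta_0$.

Under either hypothesis, every $\Lambda_{il}$ is $\mathcal O(M)$, we have $\Lambda_{12}\Lambda_{21}\le\Lambda_{11}\Lambda_{22}$, and:
\begin{align*}
 \Lambda_{22}\le2m_1(1-|y_1|^2)(1-|x_1|^2)+2m_2\lesssim d/\bar n+K .
\end{align*}
A product of independent Poisson variables with means $\lambda$ and $\lambda'$ has variance $\lambda\lambda'(1+\lambda+\lambda')$. Therefore $\operatorname{Var}Z\lesssim M^2(d/\bar n+K)$, which is a small fraction of $(MK)^2$ when $C$ is large. By Chebyshev's inequality, comparing $Z$ with a suitable multiple of $MK$ distinguishes the hypotheses. This proves Eq.~\ref{eq:upper}. \qed

\end{document}
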